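\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short convergence proof for the accelerated\\ high-index saddle dynamics method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated high-index saddle dynamics (A-HiSD) method [Y. Luo, X. Zheng, and L. Zhang, arXiv:2310.04656] converges locally to an index-$k$ saddle point at the rate $1-\mathcal O(1/\sqrt\kappa)$, where $\kappa$ is the condition number. The original proof combines the Davis--Kahan theorem, a bound for the powers of the heavy ball matrix and a convolution estimate over all previous steps. We give a self-contained proof that needs none of these. A difference of squares controls the nonlinear remainder, and an explicit norm of the error then contracts at every step. The original theorem follows with its stated constants. The argument also yields a smaller prefactor and a larger convergence radius, which does not depend on $k$.
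\end{abstract}

\section{Introduction}
Saddle points of an energy function describe how the stable states of a system are connected. The high-index saddle dynamics (HiSD) method \cite{YZZ} computes a saddle point of prescribed index $k$ by reversing the gradient along the $k$ lowest eigendirections of the Hessian. Its discrete version has the local rate $1-\mathcal O(1/\kappa)$ \cite{LZCZ}, which is slow when the condition number $\kappa$ is large.

Luo, Zheng and Zhang \cite{LZZ} added the heavy ball momentum of Polyak \cite{Pol} to this scheme and obtained the A-HiSD method. Their main result \cite[Theorem 4]{LZZ} gives the rate $1-\mathcal O(1/\sqrt\kappa)$ with an explicit prefactor and an explicit ball of initial points. Its proof has three stages. A variant of the Davis--Kahan theorem \cite{YWS} controls the motion of the unstable eigenspace. A theorem of Wang, Lin and Abernethy \cite[Theorem 5]{WLA}, followed by an estimate of its constant, bounds the powers of a $2d\times2d$ iteration matrix. Finally, the error is expanded over all earlier remainders and two bounds are proved by simultaneous induction.

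More recently, Du and Shi \cite{DS} proved local convergence of momentum variants for smooth energies on manifolds. They obtain the regularity of the reflection from a contour integral, and they also treat inexact eigenvectors. The stability of the continuous dynamics is studied in \cite[Theorem 1]{LZZ} and \cite{SZZZ}; it is a separate question and plays no role here.

In this paper, we prove \cite[Theorem 4]{LZZ} from the spectral theorem, Taylor's formula and the triangle inequality. Two observations suffice. First, the reflected Hessian has the same square as the Hessian, so its variation can be bounded without comparing eigenspaces. Second, one step of the linearized scheme multiplies a certain quadratic form by exactly the momentum parameter. The square root of this form is a norm, and in this norm the error satisfies a scalar one-step inequality.

Both observations have precedents. The quadratic form is the classical invariant of a second-order linear recurrence. It was used as a Lyapunov function for the heavy ball method on quadratics by Merkulov and Oseledets \cite{MO}, and Orvieto \cite{Orv} uses a related energy and its perturbations for strongly convex minimization with other parameters. Absorbing a remainder in an adapted norm is the idea behind Ostrowski's theorem \cite[Section 10.1]{OR}, which by itself provides no explicit constants. The absolute value of the Hessian appears in the analysis of other HiSD variants by Zhao \cite{Zhao} and by Ji, Li, Xu and Yin, who prove its local Lipschitz continuity \cite[Lemma 3.3]{JLXY}. Our proof of that property adapts the standard eigenvector argument for the perturbation of matrix square roots; see \cite{HA,Sch} for such bounds. What we add is the combination of these ideas, with estimates sharp enough to replace all three stages of the original proof and to improve its constants.

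Section 2 recalls the method and its hypotheses. The complete proof is in Section 3, and Section 4 contains some closing comments.

\section{Formulation of the method}
Let $E:\mathbb R^d\to\mathbb R$ be twice differentiable and let $x^*$ be a non-degenerate saddle point of index $k\ge1$; in particular $\nabla E(x^*)=0$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $U(x^*,\delta)$ for the open ball with center $x^*$ and radius $\delta$.

\subsection{Review of A-HiSD}
Starting from $x^{(-1)}=x^{(0)}$, the method computes
\begin{equation}\label{scheme}
x^{(n+1)}=x^{(n)}-\beta\,\mathcal P_n\nabla E(x^{(n)})+\gamma\big(x^{(n)}-x^{(n-1)}\big),\qquad
\mathcal P_n:=I-2\sum_{i=1}^k v_i^{(n)}{v_i^{(n)}}^\top,
\end{equation}
where the vectors $v_i^{(n)}$ are supplied by an eigenvector solver. The following hypotheses are those of \cite{LZZ}.

\begin{assumption}\label{a1}
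There are constants $\delta,M>0$ and $0<\mu<L$ such that, for all $x,y\in U(x^*,\delta)$,
\begin{enumerate}
\item[(i)] $\|\nabla^2E(x)-\nabla^2E(y)\|\le M\|x-y\|$;
\item[(ii)] $\nabla^2E(x)$ has exactly $k$ negative eigenvalues, and the absolute values of all its eigenvalues lie in $[\mu,L]$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a2}
For every $n\ge0$, the vectors $v_1^{(n)},\dots,v_k^{(n)}$ are orthonormal eigenvectors for the $k$ smallest eigenvalues of $\nabla^2E(x^{(n)})$.
\end{assumption}

\subsection{Choice of parameters}
Put $\kappa:=L/\mu$, $s:=\sqrt\kappa+1$ and $q:=1-2/s>0$. As in \cite{LZZ}, fix any $\varepsilon\in(0,1/s)$ and let
\begin{equation}\label{para}
\sqrt\beta=\frac{2}{\sqrt L+\sqrt\mu},\qquad \sqrt\gamma=q+\varepsilon,\qquad \theta:=q+2\varepsilon .
\end{equation}
Then $0<\sqrt\gamma<\theta<1$ and
\begin{equation}\label{ends}
\beta\mu=(1-q)^2=4/s^2,\qquad \beta L=(1+q)^2<4 .
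\end{equation}

\section{Local convergence analysis}
Assumption \ref{a1} and the choice (\ref{para}) are in force throughout this section. For $x\in U(x^*,\delta)$, let $\mathcal P(x)$ be the orthogonal matrix that acts as $-I$ on the negative eigenspace of $\nabla^2E(x)$ and as $I$ on the positive one. Then
\[
A(x):=\mathcal P(x)\nabla^2E(x)
\]
is the Hessian with each eigenvalue replaced by its absolute value. It is therefore symmetric, with spectrum in $[\mu,L]$. We set $A_*:=A(x^*)$ and first linearize the reflected gradient.

\begin{lemma}\label{rem}
If $x=x^*+e\in U(x^*,\delta)$, then $\|\mathcal P(x)\nabla E(x)-A_*e\|\le sM\|e\|^2$.
\end{lemma}

\begin{proof}
Write $A=A(x)$, $H=\nabla^2E(x)$ and $H_*=\nabla^2E(x^*)$. Since $A-A_*$ is symmetric, it has a unit eigenvector $w$ whose eigenvalue $\lambda$ satisfies $|\lambda|=\|A-A_*\|$. As $\|Aw\|=\|Hw\|$ and $\|A_*w\|=\|H_*w\|$, we can factor one difference of squares in two ways:
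\[
\lambda\,w^\top(A+A_*)w=\|Aw\|^2-\|A_*w\|^2=\big(\|Hw\|-\|H_*w\|\big)\big(\|Aw\|+\|A_*w\|\big).
\]
The first factor on the right is at most $M\|e\|$ in absolute value. The second is at most $\sqrt\kappa\,w^\top(A+A_*)w$, because $\|Aw\|^2\le L\,w^\top Aw\le\kappa\,(w^\top Aw)^2$ and likewise for $A_*$. Hence $\|A-A_*\|\le\sqrt\kappa M\|e\|$. Moreover,
\[
\|\nabla E(x)-He\|=\Big\|\int_0^1\big(\nabla^2E(x^*+te)-H\big)e\,dt\Big\|\le\frac M2\|e\|^2 .
\]
The lemma follows from $\mathcal P(x)\nabla E(x)-A_*e=\mathcal P(x)\big(\nabla E(x)-He\big)+(A-A_*)e$.
\end{proof}

Next we construct the norm. For $y,z\in\mathbb R^d$ define
\[
Q(y,z):=y^\top(y-Bz)+\gamma\|z\|^2,\qquad B:=(1+\gamma)I-\beta A_* .
\]

\begin{lemma}\label{form}
For all $y,z\in\mathbb R^d$,
\[
Q(By-\gamma z,\,y)=\gamma\,Q(y,z)\qquad\text{and}\qquad Q(y,z)\ge\frac\varepsilon s\big(\|y\|^2+\gamma\|z\|^2\big).
\]
In particular, $Q$ is a positive definite quadratic form and $\sqrt Q$ is a norm on $\mathbb R^d\times\mathbb R^d$.
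\end{lemma}

\begin{proof}
Since $B$ is symmetric, $Q(By-\gamma z,y)=(By-\gamma z)^\top(-\gamma z)+\gamma\|y\|^2=\gamma Q(y,z)$.

By (\ref{ends}), the eigenvalues of $B$ lie within $2q$ of $\gamma-q^2>0$. Using $\sqrt\gamma=q+\varepsilon<1$ and $\varepsilon<1/s$, we get
\[
\|B\|\le 2q+\gamma-q^2=2\sqrt\gamma-\varepsilon\Big(\frac4s-\varepsilon\Big)\le2\sqrt\gamma\,\Big(1-\frac\varepsilon s\Big).
\]
Thus $|y^\top Bz|\le(1-\varepsilon/s)\big(\|y\|^2+\gamma\|z\|^2\big)$, which gives the lower bound.
\end{proof}

The two lemmas yield the convergence theorem by a single induction.

\begin{theorem}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, choose the parameters by (\ref{para}), and put $K_0:=2\sqrt{s/\varepsilon}$. If $r_0:=\|x^{(0)}-x^*\|$ satisfies
\begin{equation}\label{init}
K_0r_0<\delta\qquad\text{and}\qquad r_0\le\frac{\mu\varepsilon^2}{8M},
\end{equation}
then the iterates (\ref{scheme}) satisfy $\|x^{(n)}-x^*\|\le K_0r_0\theta^n$ for all $n\ge0$.
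\end{theorem}

\begin{proof}
With $e_n:=x^{(n)}-x^*$ and $p_n:=\beta\big(A_*e_n-\mathcal P_n\nabla E(x^{(n)})\big)$, the scheme reads
\[
(e_{n+1},e_n)=(Be_n-\gamma e_{n-1},\,e_n)+(p_n,0).
\]
Let $N_n:=\sqrt{Q(e_n,e_{n-1})}$. Lemma \ref{form} and the triangle inequality for $\sqrt Q$ give
\begin{equation}\label{step}
N_{n+1}\le\sqrt\gamma\,N_n+\|p_n\|,\qquad \|e_n\|\le\sqrt{s/\varepsilon}\;N_n .
\end{equation}
It is therefore enough to prove $N_n\le2r_0\theta^n$. This holds for $n=0$, since $e_{-1}=e_0$ and (\ref{ends}) give $N_0^2=\beta e_0^\top A_*e_0\le4r_0^2$. Suppose that it holds for some $n$. Then $\|e_n\|\le K_0r_0<\delta$, so $\mathcal P_n=\mathcal P(x^{(n)})$ by Assumption \ref{a2}, and Lemma \ref{rem} applies. Together with $\beta s^2=4/\mu$ and (\ref{init}), it yields
\begin{equation}\label{absorb}
\|p_n\|\le\beta sM\|e_n\|^2\le\frac{4M}{\mu\varepsilon}N_n^2\le\frac{8Mr_0}{\mu\varepsilon}N_n\le\varepsilon N_n .
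\end{equation}
Hence $N_{n+1}\le(\sqrt\gamma+\varepsilon)N_n=\theta N_n\le 2r_0\theta^{n+1}$.
\end{proof}

Theorem \ref{main} has a weaker hypothesis and a stronger conclusion than the main theorem of \cite{LZZ}, which we now recover in its original form.

\begin{corollary}[{\cite[Theorem 4]{LZZ}}]\label{orig}
Let Assumptions \ref{a1} and \ref{a2} hold, let $0<\varepsilon<\frac1{\sqrt\kappa+1}$, and choose $\beta,\gamma$ by (\ref{para}). Let
\begin{gather*}
K:=\frac{2\sqrt2\,(\sqrt\kappa+1)^{1/2}}{\sqrt3\,\varepsilon},\qquad
C_1:=\Big(\frac{2\sqrt{2k}\,L}{\mu}+\frac12\Big)M,\\
\hat r<\min\Big\{\delta,\ \frac{\sqrt3\,\mu\varepsilon^2(\sqrt\kappa+1)^{3/2}}{16\sqrt2\,C_1}\Big\}.
\end{gather*}
If $x^{(-1)}=x^{(0)}$ and $\|x^{(0)}-x^*\|\le\hat r/(2\sqrt2K)$, then $x^{(n)}\to x^*$ and
\[
\|x^{(n)}-x^*\|\le2\sqrt2K\,\|x^{(0)}-x^*\|\Big(1-\frac{2}{\sqrt\kappa+1}+2\varepsilon\Big)^n,\qquad n\ge0 .
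\]
\end{corollary}

\begin{proof}
Since $\varepsilon<1$, we have $K_0\le8\sqrt s/(\sqrt3\,\varepsilon)=2\sqrt2K$, and so $K_0r_0\le\hat r<\delta$. Since $\varepsilon s<1$ and $C_1\ge M$, we also have
\[
r_0\le\frac{\hat r}{2\sqrt2K}<\frac{3\mu\varepsilon^3s}{128\sqrt2\,C_1}<\frac{\mu\varepsilon^2}{8M}.
\]
Thus (\ref{init}) holds and Theorem \ref{main} gives the claim.
\end{proof}

\begin{remark}
For $\varepsilon=1/(2s)$ both statements give the rate $\theta=1-1/(\sqrt\kappa+1)$. The prefactor has order $\kappa^{3/4}$ in Corollary \ref{orig} and order $\kappa^{1/2}$ in Theorem \ref{main}. Apart from the constraint involving $\delta$, the admissible initial distance grows from order $\mu/(\sqrt k\,\kappa^2M)$ to order $\mu/(\kappa M)$.
\end{remark}

\begin{remark}
The proof tolerates errors in the eigenvectors. Replace Assumption \ref{a2} by the condition that $\|\mathcal P_n-\mathcal P(x^{(n)})\|\le\varepsilon/(4K_0)$ whenever $x^{(n)}\in U(x^*,\delta)$, and replace $8M$ by $16M$ in (\ref{init}). The bound in (\ref{absorb}) becomes $\varepsilon N_n/2$, while $p_n$ acquires an extra term of norm at most $\beta L\|e_n\|\,\varepsilon/(4K_0)\le\varepsilon N_n/2$. The conclusion of Theorem \ref{main} is unchanged.
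\end{remark}

\section{Concluding remarks}
The accelerated local convergence of A-HiSD reduces to the one-step inequality (\ref{step}) and the remainder bound of Lemma \ref{rem}. Neither the dimension nor the index enters the constants. We have not tried to optimize these constants, and we do not claim that the radius in (\ref{init}) has the best possible dependence on $\kappa$. It would be of interest to see whether the same norm gives explicit constants for the constrained and coupled schemes of \cite{DS}.

\end{document}
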